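# The Price of Misspecification in Linear Bandits for Every Feature Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a misspecified linear bandit, the mean rewards of $k$ actions lie within $\varepsilon$ of a linear function of their $d$-dimensional features. For the worst features, a learner with limited data loses about $\varepsilon\sqrt d$ per decision. The loss for a given feature matrix is less well understood. Lattimore, Szepesvári and Weisz (2020) characterized it for *estimating* the rewards from $q$ queries, through a constant $\lambda_q$, and left open a corresponding lower bound for *maximizing* them. We prove this lower bound. We extend it to learners that may fail with constant probability, at a cost of $\tilde O(d)$ in the number of queries that cannot be avoided. Regret turns out to be governed by other quantities. For a fixed action set, we give a design formula and a polynomial-time policy that match the minimax regret of every feature matrix within a factor $O(\sqrt{\log(kT)})$. For changing action sets, we introduce a robust rank that determines the average regret up to a factor $\tilde O(d)$ in the horizon, and this factor is also necessary. As an application, polynomial features of any degree in a fixed number of variables admit regret $6\varepsilon T+\tilde O(d\sqrt T)$ on arbitrary changing action sets.

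## 1 Introduction

Linear models let a learner evaluate many actions after trying a few. The model is rarely exact, and extrapolation can magnify its error. If the rewards are uniformly $\varepsilon$-close to linear in $d$ features, then $\tilde O(d)$ noiseless queries find an $O(\varepsilon\sqrt d)$-optimal action. For some features, polynomially many queries cannot do much better (Du et al., 2020; Lattimore et al., 2020).

The features are known before learning starts, so it is natural to ask how much amplification the features at hand require. Lattimore et al. (2020, Section 4) answered this for estimation. With $q$ queries, the best uniform error is of order $\varepsilon\lambda_q$, where $\lambda_q$ measures how well $q$ actions control the supremum of a linear function. Their main interest was maximization, for which they obtained the same upper bound but no corresponding lower bound. To our knowledge, the question has remained open.

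We settle this question and study its counterparts for regret.

1. **Queries.** In the model of Lattimore et al. (2020), the best accuracy for maximization lies between $\varepsilon(1+\lambda_q)/2$ and $2\varepsilon(1+\lambda_q)$ whenever $\lambda_q>1$. Allowing a constant failure probability saves at most a factor $O(d\log q)$ in queries, and sometimes saves $d/\log^3d$.
2. **Fixed action sets.** The constants $\lambda_q$ do not control regret: there are features with $\lambda_d\le2$ whose regret is amplified by nearly $\sqrt d$. We identify the right quantity and give an efficient policy that is nearly minimax for every feature matrix, every $\varepsilon$ and every horizon.
3. **Changing action sets.** We define a robust rank $r(\kappa)$, which plays the role of the dimension when the amplification is limited to $\kappa$. It gives both upper and lower bounds, and the policy does not need to know $\varepsilon$.

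### 1.1 Related Work

**Misspecified linear bandits.** Ghosh et al. (2017) showed that misspecification can force linear regret. For a fixed action set, Lattimore et al. (2020) proved a bound of order $\sqrt{dT\log(kT)}+\varepsilon T\sqrt d\log T$. Foster et al. (2020) and Takemura et al. (2021) handled changing action sets with unknown $\varepsilon$, again with amplification $\sqrt d$. The matching lower bounds use specially constructed features.

**Structured features.** Luo et al. (2021) removed the factor $\sqrt d$ when each feature vector has one nonzero coordinate. They also showed that a linear term is unavoidable when the perturbation varies over time, and we use a version of that two-action argument in Theorem 3. Maran and Szepesvári (2026) reduced the amplification for classes of kernels. The preprint *Beyond Least Squares* (2026) relates the uniform error of regression to Lebesgue constants. These results concern particular features or estimators, whereas our lower bounds hold for all features and all learners.

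**General complexity measures.** For convex model classes, the decision-estimation coefficient gives regret bounds that agree up to logarithms in $k$ and $T$ under growth conditions (Foster et al., 2022, 2023; Chen et al., 2024). An abstract min-max description of the fixed-set regret is therefore available. Theorem 2 gives a design formula with no growth condition, no additive term and no logarithm in the lower bound, together with a policy that solves only $O(\log T)$ cone programs. That theory does not address noiseless queries, $\lambda_q$ or the robust rank.

**Techniques.** Testing a learner on the zero function is standard in information-based complexity (Traub et al., 1988). Our fixed-set policy combines the modulus of continuity of Donoho (1994), gap-weighted allocation (Graves and Lai, 1997; Wagenmaker et al., 2021) and robust importance weighting (Camilleri et al., 2021). The robust rank is a relative of the star number (Hanneke and Yang, 2015). We analyze it by a leave-one-out argument as in Gärtner and Welzl (2001), and use it within EXP4 (Auer et al., 2002).

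### 1.2 Notation and Paper Organization

We write $[k]=\{1,\dots,k\}$ and $\operatorname{osc}(\mu)=\max_a\mu_a-\min_a\mu_a$. The gap of action $a$ is $\Delta_a(\mu)=\max_b\mu_b-\mu_a$. For $n\in[0,\infty)^k$, let $\|w\|_{1/n}^2=\sum_aw_a^2/n_a$, where $0/0=0$ and $x/0=\infty$ for $x>0$. The letters $c,C$ denote positive constants that depend only on their subscripts. The notation $\tilde O$ hides logarithms.

Section 2 presents the setting and the two policies. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem Setting

There are $k\ge2$ actions. Their features $\phi_a\in\mathbb R^d$ are the rows of a known nonzero matrix $\Phi$. Let $\mathcal F=\{\Phi\theta:\theta\in\mathbb R^d\}$ and fix $\varepsilon\in(0,1]$. Define
$$
\mathcal H=\mathcal F+[-\varepsilon,\varepsilon]^k,\qquad 
\mathcal M=\{f\in\mathcal F:\|f\|_\infty\le1\}+[-\varepsilon,\varepsilon]^k .
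$$
We consider three protocols.

**Queries.** The learner adaptively observes coordinates of an unknown $\mu\in\mathcal H$ without noise, and then outputs an action $\hat a$. It succeeds if $\Delta_{\hat a}(\mu)<\delta$. Following Lattimore et al. (2020), let $c^{\max}_\delta$ be the least worst-case expected number of queries among randomized learners that succeed almost surely for every $\mu\in\mathcal H$. Their constant is
$$
\lambda_q=\min_{S\subseteq[k],\,1\le|S|\le q}\ \sup_{f\in\mathcal F\setminus\{0\}}\frac{\|f\|_\infty}{\max_{a\in S}|f_a|}\in[1,\infty].
$$

**Fixed action set.** In each of $T\ge2$ rounds, the learner selects $a_t\in[k]$ and observes $Y_t=\mu_{a_t}+\xi_t$. Here $\mu\in\mathcal M$ and the $\xi_t$ are independent standard Gaussians. The regret is $\mathbb E\sum_t\Delta_{a_t}(\mu)$. Its minimax value for the given $\Phi$ and $\varepsilon$ is $R_T^{\rm fix}$.

**Changing action sets.** An unknown $f\in\mathcal F$ is fixed. In round $t$, an adversary who sees the past chooses a nonempty set $\mathcal A_t\subseteq[k]$ and means $\mu_t$, subject to $|f_a|\le1$ and $|\mu_{t,a}-f_a|\le\varepsilon$ for $a\in\mathcal A_t$. The learner sees $\mathcal A_t$, selects $a_t\in\mathcal A_t$ and observes $Y_t=\mu_{t,a_t}+\xi_t$. The regret is $\mathbb E\sum_t(\max_{a\in\mathcal A_t}\mu_{t,a}-\mu_{t,a_t})$, with minimax value $R_T^{\rm chg}$.

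### 2.2 Robust Design Algorithm

Suppose that each action $a$ is sampled $n_a$ times. The difference between two actions that can remain undetected is
$$
\omega_{ab}(n)=\max\Big\{u_a-u_b:\ u\in\mathcal M,\ \sum_xn_xu_x^2\le1\Big\}.
$$
For a real horizon $T>0$, call $\delta>0$ *admissible* if for every $\mu\in\mathcal M$ there is an allocation $n\ge0$ with
$$
\sum_an_a\big(\delta+\Delta_a(\mu)\big)\le\delta T,\qquad 
\omega_{ab}(n)\le2\delta+\Delta_a(\mu)+\Delta_b(\mu)\quad\text{for all }a,b. \tag{1}
$$
The first condition limits the regret spent on sampling. The second requires every action to be resolved to within its own gap. The *critical radius* $\delta^*(T)$ is the infimum of the admissible values.

To turn (1) into a policy, we use linear estimates. The worst-case bias of $\langle w,\mu\rangle$ as an estimate of $\mu_a-\mu_b$ is
$$
\operatorname{bias}_{ab}(w)=\max_{u\in\mathcal M}|u_a-u_b-\langle w,u\rangle|.
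$$

**Lemma 1.** *We have $\omega_{ab}(n)=\min_w\{\operatorname{bias}_{ab}(w)+\|w\|_{1/n}\}$. Moreover, with $v=e_a-e_b-w$,*
$$
\operatorname{bias}_{ab}(w)=\varepsilon\|v\|_1+\min\{\|z\|_1:\Phi^\top z=\Phi^\top v\}.
$$

**Algorithm 1 (Robust Design).** Set $J=\lceil\log_2T\rceil$, $B=\lceil8\log(kJT)\rceil$ and $G=\max_{a,b}\operatorname{bias}_{ab}(0)$. Initialize $\rho=G$ and $\hat\Delta=0$. Run the following episode up to $J$ times.

1. Choose $\ell$ with $\hat\Delta_\ell=0$. Put $s_a=\rho+\hat\Delta_a$ and $\tau_a=(s_a+\rho)/48$.
2. Minimize $V=\sum_an_as_a$ over $n\ge0$ and $w^1,\dots,w^k\in\mathbb R^k$, subject to $\operatorname{bias}_{a\ell}(w^a)\le\tau_a$ and $\|w^a\|_{1/n}^2\le\tau_a^2$ for all $a$.
3. If $20BV>\rho T$, leave the loop.
4. Collect $B$ independent batches. In each, play every action $b$ an independent $\operatorname{Poisson}(20n_b)$ number of times, let $S_b$ be its total reward, and compute $X_a=\sum_{b:n_b>0}w_b^aS_b/(20n_b)$.
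5. Let $m_a$ be the median of the $B$ values of $X_a$. Set $\hat\Delta_a=\max_bm_b-m_a$ and halve $\rho$.

After the loop, play an action with $\hat\Delta_a=0$ in all remaining rounds. The policy stops whenever $T$ rounds have been used.

Step 2 is always feasible: take $w^a=e_a-e_\ell$ and $n$ large. By Lemma 1, it is a second-order cone program of size polynomial in $k$ and $d$.

### 2.3 Covering EXP4 Algorithm

When the action sets change, the actions needed by a design may be unavailable. We therefore need a quantity that controls every subset.

Fix $\kappa\ge1$. A list of actions $b_1,\dots,b_m$ *covers* $a$ if
$$
\phi_a=\sum_iw_i\phi_{b_i}\quad\text{for some }w\text{ with }\|w\|_1\le\kappa\text{ and }\|w\|_2\le1 .
$$
The first constraint limits the amplification of misspecification, and the second limits the amplification of noise. A set is *$\kappa$-independent* if none of its members is covered by the others. The *robust rank* $r(\kappa)$ is the largest size of such a set.

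For a distribution $p$ on $[k]$, let $m_p(a)$ be the least $m\ge0$ such that $m$ independent draws from $p$ cover $a$ with probability at least $1/2$. Set $m_p(a)=\infty$ if there is no such $m$.

**Lemma 2.** *For every integer $m\ge0$,*
$$
p\{a:m_p(a)>m\}\le\frac{2r(\kappa)}{m+1}.
$$
*If $m_p(a)<\infty$, there is $W^a\in\mathbb R^k$ with*
$$
\Phi^\top W^a=\phi_a,\qquad\|W^a\|_1\le\kappa,\qquad|W_b^a|\le2m_p(a)p_b\ \text{ for all }b,\qquad\|W^a\|_{1/p}^2\le2m_p(a).
$$

Lemma 2 replaces the identity that the average leverage of least squares equals the dimension. It bounds the variance while keeping the $\ell_1$ norm of the weights at most $\kappa$.

Each $f\in\mathcal F$ defines a rule that selects the maximizer of $f$ in the offered set, with ties broken by index. Let $\Pi$ be the set of these rules. A rule depends only on the signs of $h=\binom k2$ linear forms on $\mathbb R^d$. The usual count of faces of a hyperplane arrangement gives $|\Pi|\le\sum_{i\le d}2^i\binom hi\le k^{2d}$.

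**Algorithm 2 (Covering EXP4).** The inputs are $\kappa$ and an integer $N\ge1$. Put $\eta=1/(8N)$ and let $Q_1$ be uniform on $\Pi$. In round $t$:

1. Let $p=p_t$ be the law of $\pi(\mathcal A_t)$ for $\pi\sim Q_t$. Play $a_t\sim p$ and observe $Y_t$.
2. For $a\in\mathcal A_t$, set $Z_t(a)=W^a_{a_t}Y_t/p_{a_t}$ if $m_p(a)\le N$, and $Z_t(a)=1$ otherwise.
3. Update $Q_{t+1}(\pi)\propto Q_t(\pi)\exp\{\eta Z_t(\pi(\mathcal A_t))\}$.

## 3 Theory

### 3.1 Query Complexity of Maximization

**Theorem 1.** *The following hold for every $\Phi$ and every integer $q\ge1$.*

*(a) If $\delta>2\varepsilon(1+\lambda_q)$, then $c_\delta^{\max}\le q$. If $\lambda_q>1$ and $\delta\le\varepsilon(1+\lambda_q)/2$, then $c_\delta^{\max}\ge q+1$.*

*(b) If a learner makes at most $q$ queries and succeeds with probability at least $2/3$ for every $\mu\in\mathcal H$, then*
$$
\lambda_Q\le\max\{1,2\delta/\varepsilon\}\qquad\text{for }Q=\lceil Cdq\log(2q)\rceil .
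$$

The upper bound in (a) is due to Lattimore et al. (2020), up to its constant. The lower bound is the one they left open. Part (b) shows that $\lambda_q$ remains an obstruction when failure is allowed, with a larger index. The next result shows that this increase is necessary up to logarithms.

**Proposition 1.** *For every $K\ge1$, there are arbitrarily large $d$, a matrix $\Phi$, an accuracy $\delta\ge\varepsilon$ and a budget $q\le d^{C}$ with the following properties. Some learner succeeds with probability at least $2/3$ using $q$ queries, yet $\lambda_Q\ge K\delta/\varepsilon$ for some $Q\ge c_Kqd/\log^3d$.*

### 3.2 Regret Bounds for a Fixed Action Set

**Theorem 2.** *For every $\Phi$, $\varepsilon$ and $T$,*
$$
R_T^{\rm fix}\ge\frac{T\delta^*(T)}{14}.
$$
*For every $\mu\in\mathcal M$, the regret of Algorithm 1 is at most*
$$
CT\delta^*(T/B)\le C\sqrt B\,T\delta^*(T).
$$
*In particular, it is at most $C\sqrt{\log(kT)}\,R_T^{\rm fix}$.*

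**Proof Sketch.** For the lower bound, we read an allocation from the expected action counts of an arbitrary policy. If it violates (1) in a direction $u$, the policy cannot distinguish the perturbations $+u$ and $-u$, and no choice of actions is good for both. For the upper bound, we apply (1) to a scaled copy of the true means. This bounds the cost of an episode by $O(\delta^2T/\rho)$, and the episode costs form two geometric series. ∎

**Remark 1.** For $T\ge2B$, the average regret of Algorithm 1 is within a constant of the minimax average regret at horizon $\lfloor T/B\rfloor$. Thus the logarithm only delays the optimal amplification. The proof uses only that $\mathcal M$ is a compact, convex and symmetric subset of $[-2,2]^k$.

### 3.3 Regret Bounds for Changing Action Sets

Define
$$
\psi(T)=\inf_{\kappa\ge1}\max\Big\{\kappa\varepsilon,\sqrt{r(\kappa)/T}\Big\}.
$$

**Theorem 3.** *Let $L=2d\log k$. For every $\kappa\ge1$, Algorithm 2 with $N=\lceil\sqrt{r(\kappa)T\log(eT)/L}\,\rceil$ has regret at most*
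$$
2(\kappa+1)\varepsilon T+23\sqrt{r(\kappa)\,T\,L\log(eT)}, \tag{2}
$$
*simultaneously for all $\varepsilon$. If $\dim\mathcal F\ge2$, then*
$$
\frac1{160}\min\{1,\psi(T)\}\ \le\ \frac{R_T^{\rm chg}}T\ \le\ 27\,\psi\Big(\frac T{L\log(eT)}\Big). \tag{3}
$$
*For a fixed action set, taking $\Pi$ to be the constant rules gives (2) with $L=\log(ek)$.*

**Remark 2.** We always have $r(\sqrt{2d})\le2d$, by fact (F4) in the Appendix applied to $2d+1$ actions. Hence (2) recovers the known bound $\tilde O(d\sqrt T)+O(\varepsilon T\sqrt d)$. Smaller values of $\kappa$ trade a larger $\sqrt T$ term for less amplification.

The two sides of (3) differ by a factor $\tilde O(d)$ in the horizon. In a well-specified problem with oblivious action sets, no such factor is needed, since regret $\tilde O(\sqrt{dT})$ is attainable (see Takemura et al., 2021). Under misspecification it is needed, even with polynomially many actions.

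**Proposition 2.** *For every $K\ge2$, there are arbitrarily large $d$ and a matrix $\Phi$ with $k\le d^C$ such that, for every $\varepsilon\le1/K$ and some $T\le d^C/\varepsilon^2$,*
$$
R_T^{\rm chg}\ge\max\Big\{\frac{K\varepsilon T}8,\ c_K\sqrt{\frac{r(2)\,T\,d}{\log d}}\Big\}.
$$
*The adversary can be taken to be oblivious.*

Since $K$ is arbitrary, no bound of the form (2), with any constants, holds for all features with $L=d^{1-\gamma}\operatorname{polylog}(kT)$ and $\gamma>0$.

## 4 Examples

**Example 1 (One nonzero coordinate).** If two features lie on the same axis, the longer one covers the shorter one. So $r(1)\le d$, and (2) gives $4\varepsilon T+\tilde O(d\sqrt T)$. For finitely many actions, this recovers the bound of Luo et al. (2021) up to logarithms.

**Example 2 (Polynomial features).** Let the actions be arbitrary points of $\mathbb R^p$. Let the features be the monomials of degree at most $g$, so that $d=\binom{g+p}p$. We claim that
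$$
r(2)\le C_p\,d\log^p(2d).
$$
By (2), the regret is then at most $6\varepsilon T+\tilde O(d\sqrt T)$ for changing sets and $6\varepsilon T+\tilde O(\sqrt{dT})$ for a fixed set. No regularity of the points is required.

To prove the claim, let $A$ be $2$-independent. By separation, each $a\in A$ has a polynomial $f^a$ of degree at most $g$ such that $f^a(a)=1$ and $\sum_{b\in A\setminus\{a\}}w_bf^a(b)<1$ whenever $\|w\|_1\le2$ and $\|w\|_2\le1$. At most three other points of $A$ satisfy $|f^a(b)|\ge1/2$, since otherwise four weights $\pm1/2$ give a contradiction.

Join $a$ to these points. The resulting graph has average degree at most six, so it has an independent set of size $m\ge|A|/7$. We may assume $m\ge2$.

We now use the powering argument of Alon (2009). With $s=\lceil\log_2m\rceil$, the matrix $(f^a(b)^s)$ on this independent set is strictly diagonally dominant. The polynomials $(f^a)^s$ are therefore linearly independent. This gives $m\le\binom{sg+p}p\le s^pd$, and the claim follows.

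**Example 3 (Easy queries and large regret).** Let $d=\beta+1$ with $\beta\ge4\log T$. Put $K=\sqrt{\beta/(4\log T)}$ and $\varepsilon=T^{-1/3}/K$. By (F3), there are $v_1,\dots,v_T\in\{\pm\beta^{-1/2}\}^\beta$ with pairwise inner products at most $1/K$ in absolute value. Use the features
$$
(1,0),\qquad(1,v_i)\ \ (i\le T),\qquad(0,\sqrt\beta\,e_l)\ \ (l\le\beta).
$$
Call the first action $0$ and the last $\beta$ actions *probes*. Every feature is a combination of these $d$ features with $\ell_1$ weight at most two, so $\lambda_d\le2$.

Suppose that some $\delta\le T^{-1/3}/4$ were admissible, and apply (1) to $\mu=\Phi(1/2,0)$. The probes have gap $1/2$, so their total allocation is at most $2\delta T$. Also, some $i\le T$ has $n_i\le1$.

Let $u$ agree with $\Phi(0,3\delta v_i)$ on action $i$ and the probes, and vanish elsewhere. Then $u\in\mathcal M$ and $\sum_an_au_a^2\le9\delta^2(1+2\delta T)\le1$. Thus $\omega_{i0}(n)\ge3\delta$, contradicting (1). Theorem 2 gives
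$$
R_T^{\rm fix}\ge T^{2/3}/56=K\varepsilon T/56 .
$$
For $T=d^{10}$, this is much larger than $d\sqrt T$, and $K$ is of order $\sqrt{d/\log d}$. The probes remove the amplification for queries but are too costly to remove it for regret.

## 5 Conclusion

We have shown that $\lambda_q$ governs the query complexity of maximization for every feature matrix. Regret is governed by the critical radius for a fixed action set, and by the robust rank for changing action sets.

Some limitations remain. For bounded-error queries and for changing action sets, our bounds locate the budget within a factor $\tilde O(d)$. Propositions 1 and 2 show that this factor cannot be removed from bounds of our form, so an exact description would need finer quantities. Algorithm 1 uses the value of $\varepsilon$. Algorithm 2 does not, but we make no claim that it is computationally efficient.

## Appendix A. Technical Proofs

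We use five standard facts.

**(F1)** Let $h_K(v)=\sup_{u\in K}\langle v,u\rangle$. If two closed convex sets contain $0$ in their relative interiors, then $h_{K_1\cap K_2}(v)=\min_w\{h_{K_1}(v-w)+h_{K_2}(w)\}$ (Rockafellar, 1970, Corollary 16.4.1).

**(F2)** Fix a distribution on $[k]$ and $\alpha\in(0,1)$. With probability at least $0.9$, a sample of size $\lceil C(d/\alpha)\log(2/\alpha)\rceil$ meets every set $\{a:|f_a|>t\}$, with $f\in\mathcal F$ and $t>0$, that has mass at least $\alpha$. This is the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), since unions of two halfspaces have VC dimension $O(d)$.

**(F3)** If $n\ge2$ and $\beta\ge4\alpha^{-2}\log n$, there are $n$ vectors in $\{\pm\beta^{-1/2}\}^\beta$ whose pairwise inner products are at most $\alpha$ in absolute value. This follows from Hoeffding's inequality and a union bound.

**(F4)** Among $m>D$ vectors $v_i\in\mathbb R^D$, one is a combination of the others with $\|w\|_2^2\le D/(m-D)$. To see this, let $P$ project onto the column space of the matrix with rows $v_i$, and choose $i$ with $h=P_{ii}\le D/m$. Then $v_i=\sum_jP_{ij}v_j$ and $\sum_{j\ne i}P_{ij}^2=h(1-h)$. Take $w_j=P_{ij}/(1-h)$.

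**(F5)** Suppose a policy has expected action counts $N_a$ under means $\mu$. The total variation distance between its histories under $\mu$ and $\mu'$ is at most $\frac12(\sum_aN_a(\mu_a-\mu'_a)^2)^{1/2}$. This follows from the chain rule for relative entropy and Pinsker's inequality.

### A.1 Proof of Theorem 1

For any action $\hat a$ and any $\mu$,
$$
\Delta_{\hat a}(\mu)+\Delta_{\hat a}(-\mu)=\operatorname{osc}(\mu). \tag{4}
$$

**Part (a).** For the upper bound, query a set $S$ attaining $\lambda_q$. By duality, each $\phi_a$ equals $\sum_{b\in S}w_b\phi_b$ for some $w$ with $\|w\|_1\le\lambda_q$. The estimate $\sum_bw_b\mu_b$ of $\mu_a$ has error at most $\varepsilon(1+\lambda_q)$. Output the action with the largest estimate.

For the lower bound, suppose an almost surely successful learner makes at most $q$ queries with positive probability when $\mu=0$. Then some set $S$ with $|S|\le q$ and some output $\hat a$ occur together with positive probability. Add an action to $S$ if it is empty. The same event has positive probability for every $\mu\in\mathcal H$ that vanishes on $S$, so $\hat a$ must succeed for all such $\mu$.

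Choose a finite $\lambda\in(1,\lambda_q]$ with $2\delta\le\varepsilon(1+\lambda)$. There are $f\in\mathcal F$ and an action $x$ such that $|f|\le\varepsilon$ on $S$ and $f_x=\lambda\varepsilon$. In particular, $x\notin S$. Let $\mu$ equal $0$ on $S$, $(1+\lambda)\varepsilon$ at $x$, and $f$ elsewhere.

Both $\mu$ and $-\mu$ lie in $\mathcal H$ and vanish on $S$, and $\operatorname{osc}(\mu)\ge2\delta$. By (4), $\hat a$ fails for one of them, a contradiction. Hence the learner makes at least $q+1$ queries almost surely when $\mu=0$.

**Part (b).** Let $p_a$ be the probability that action $a$ is queried when $\mu=0$, except that we set $p_1=1$. The total mass of $p$ is at most $q+1$.

Take $f\in\mathcal F$ with $\|f\|_\infty>\max\{\varepsilon,2\delta\}$, and let $S_f=\{a:|f_a|>\varepsilon\}$. We claim that $p(S_f)\ge1/6$. This is clear if $1\in S_f$.

Otherwise, $\mu=f\mathbf 1_{S_f}\in\mathcal H$ has oscillation greater than $2\delta$. By (4), for one of the two signs, the output of the run on zero fails for $\pm\mu$ with probability at least $1/2$. With the same internal randomness, the run on $\pm\mu$ agrees with the run on zero unless the latter queries $S_f$. So $1/2-p(S_f)\le1/3$, which proves the claim.

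Apply (F2) to the normalization of $p$ with $\alpha=1/(6q+6)$. Some set of at most $Q$ actions meets every such $S_f$. Any $f\in\mathcal F$ bounded by $\varepsilon$ on this set therefore has $\|f\|_\infty\le\max\{\varepsilon,2\delta\}$. ∎

### A.2 Proof of Proposition 1

Let $p$ be a large power of two, $m=p^3$ and $\alpha=1/(171K\sqrt{\log p})$. By (F3), choose unit vectors $v_1,\dots,v_m\in\mathbb R^\beta$ with inner products at most $\alpha$ in absolute value, where $\beta=O(K^2\log^2p)$.

The actions are the pairs $(i,s)\in[m]\times\{\pm1\}^p$, with features $v_i\otimes s$. Thus $d=\beta p$. We call the actions with first coordinate $i$ *group $i$*. On each group, every $f\in\mathcal F$ is linear in $s$. Put $\delta=19\sqrt p\,\varepsilon$ and $Q=mp/2$.

**The constant $\lambda_Q$.** Let $1\le|S|\le Q$. Some group $i$ contains at most $p/2$ members of $S$. Let $P$ project onto the orthogonal complement of their sign vectors, and let $Z\sim N(0,P)$. Then
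$$
\mathbb E\|Z\|_1=\sqrt{2/\pi}\sum_j\sqrt{P_{jj}}\ge p/3,\qquad
\mathbb E\max_{(j,s)\in S}|\langle Z,s\rangle|\le\sqrt{8p\log p}.
$$
So some $z$ in the range of $P$ satisfies
$$
\|z\|_1>\frac{\sqrt p}{9\sqrt{\log p}}\max_{(j,s)\in S}|\langle z,s\rangle|.
$$
The function $f=\Phi(v_i\otimes z)$ has $\|f\|_\infty\ge\|z\|_1$. It vanishes on the members of $S$ in group $i$, and it is bounded by $\alpha|\langle z,s\rangle|$ on the other members. Therefore $\lambda_Q\ge19K\sqrt p=K\delta/\varepsilon$.

**The learner.** Let $\mu$ be within $\varepsilon$ of $f\in\mathcal F$. First query $O(dp\log p)$ uniform actions and choose $\hat f\in\mathcal F$ within $\varepsilon$ of all the answers. By (F2), with probability at least $0.9$, at most a fraction $1/p$ of all actions have $|f-\hat f|>2\varepsilon$. Condition on this event.

Next query $l=\lceil6\log(10m)\rceil$ uniform actions in every group. Flag a group if some answer differs from $\hat f$ by more than $3\varepsilon$. The expected number of flagged groups is at most $ml/p$. With probability at least $0.9$ it is at most $10ml/p$. If it is larger, the learner stops.

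On a given group, write $f-\hat f=\langle z,\cdot\rangle$. The Paley–Zygmund inequality gives $\Pr(|\langle z,s\rangle|\ge\|z\|_2/2)\ge3/16$ for uniform $s$. Hence, with probability at least $0.9$, every group with $\|z\|_2>8\varepsilon$ is flagged. On the unflagged groups, $\hat f$ then estimates $\mu$ within $(8\sqrt p+1)\varepsilon$.

In each flagged group, query the $p$ rows of a Hadamard matrix. Every sign vector is a combination of these rows with $\ell_1$ weight at most $\sqrt p$. This estimates $\mu$ on the group within $(\sqrt p+1)\varepsilon$.

With probability at least $0.7$, the action with the largest estimate has gap at most $18\sqrt p\,\varepsilon<\delta$. For large $p$, the number of queries is $q=O(p^3\log p)$. Thus $Q/q\ge cp/\log p\ge c_Kd/\log^3d$. ∎

### A.3 Proof of Lemma 1 and Theorem 2

The first identity in Lemma 1 is (F1) for $\mathcal M$ and $\{u:\sum_an_au_a^2\le1\}$. For the second, support functions add under Minkowski sums. The cube contributes $\varepsilon\|v\|_1$, and (F1) applied to $\mathcal F\cap[-1,1]^k$ gives the other term.

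**Lower bound.** Take a policy with worst-case regret $R$, and let $\delta>14R/T$. We show that $\delta$ is admissible.

Fix $\mu\in\mathcal M$ and write $\Delta=\Delta(\mu)$. Let $N_a$ be the expected counts under the means $\mu/2$, and put $n=N/2$. Since $\sum_aN_a\Delta_a\le2R$,
$$
\sum_an_a(\delta+\Delta_a)\le\delta T/2+R\le\delta T .
$$
Suppose the second condition in (1) fails. Then there are $a,b$ and $u\in\mathcal M$ with $\sum_xN_xu_x^2\le2$ and $u_a-u_b>2\delta+\Delta_a+\Delta_b$.

Let $\mu^\pm=(\mu\pm u)/2\in\mathcal M$. Let $\hat p$ be the empirical distribution of the played actions, and put $L_\pm=\max_x\mu^\pm_x-\langle\hat p,\mu^\pm\rangle\ge0$. For every history,
$$
2L_+\ge-\Delta_a+u_a-\langle\hat p,u\rangle,\qquad 
2L_-\ge-\Delta_b-u_b+\langle\hat p,u\rangle .
$$
Hence $L_++L_->\delta$. Under $\mu/2$, one of the events $\{L_\pm\ge\delta/2\}$ has probability at least $1/2$. By (F5), its probability under the corresponding $\mu^\pm$ is at least $1/2-1/\sqrt8>1/7$. The regret there is at least $T\delta/14>R$, a contradiction.

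**Scaling.** Let $\delta$ be admissible for $T$ and let $\lambda\ge1$. Apply (1) to $\mu/\lambda$ and divide the allocation by $\lambda^2$. By Lemma 1, $\omega_{ab}(n/\lambda^2)\le\lambda\omega_{ab}(n)$. It follows that $\lambda\delta$ is admissible for $T/\lambda^2$. Thus $\delta^*(T/B)\le\sqrt B\,\delta^*(T)$.

**Upper bound.** Let $\delta$ be admissible for $T/B$. It suffices to bound the regret by $C\delta T$. For the analysis, let the episodes continue beyond round $T$ if necessary.

*Step 1: the largest gap.* Note that $G=\max_{u\in\mathcal M}\operatorname{osc}(u)$. Applying (1) to $\mu=0$ gives $n$ with $\sum_an_a\le T$ and all $\omega_{ab}(n)\le2\delta$. For any $u\in\mathcal M$, the vector $u/(2\sqrt T)$ is feasible in the definition of $\omega$. Therefore
$$
G\le4\delta\sqrt T. \tag{5}
$$

*Step 2: accuracy of the estimated gaps.* Let $\mu$ be the true means and put $\sigma_a=\rho+\Delta_a(\mu)$. Consider the invariant
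$$
\sigma_a/2\le\rho+\hat\Delta_a\le2\sigma_a\quad\text{for all }a. \tag{6}
$$
It holds initially. Suppose it holds at the start of an episode.

Each reward has second moment at most $5$. The compound Poisson sum $X_a$ therefore has mean $\langle w^a,\mu\rangle$ and variance at most $\tau_a^2/4$. By Chebyshev's and Hoeffding's inequalities, its median over $B$ batches is within $\tau_a$ of this mean, except with probability $e^{-B/8}$. When this holds for all $a$,
$$
|m_a-(\mu_a-\mu_\ell)|\le2\tau_a\le\sigma_a/8 .
$$
Then $\max_bm_b$ is within $\rho/8$ of $\max_b\mu_b-\mu_\ell$. The new estimates satisfy
$$
|\hat\Delta_a-\Delta_a|\le(2\rho+\Delta_a)/8\le(\rho/2+\Delta_a)/2,
$$
which gives (6) after $\rho$ is halved. The invariant thus holds throughout, except with probability $kJe^{-B/8}\le1/T$. The exceptional event contributes at most $G$ to the regret.

*Step 3: the cost of an episode.* Put $\bar\rho=610\delta$. Suppose that (6) holds and $\rho\ge\bar\rho$. Applying (1) to $(\delta/\rho)\mu\in\mathcal M$ gives an allocation $n$ with
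$$
\sum_an_a\sigma_a\le\frac{\rho T}B,\qquad
\omega_{a\ell}(n)\le\frac\delta\rho(\sigma_a+\sigma_\ell)\le\gamma\tau_a,\qquad\text{where }\gamma=\frac{96\delta}\rho\le1 .
$$
The allocation $\gamma^2n$, with the minimizing weights from Lemma 1, is feasible in Step 2 of the algorithm. Hence $V\le2\gamma^2\rho T/B$, and
$$
20BV\le\bar\rho^2T/\rho\le\rho T .
$$
In particular, the test in Step 3 of the algorithm can end the loop only when $\rho<\bar\rho$.

*Step 4: summation.* Given the past and (6), an executed episode has expected regret at most $20B\sum_an_a\Delta_a\le40BV$. By the preceding step and the stopping test, this is at most $2T\min\{\rho,\bar\rho^2/\rho\}$. Since $\rho$ is halved each time, these costs sum to at most $8\bar\rho T$.

By (6), the final action has gap at most the final value of $\rho$. This value is less than $\bar\rho$ or equal to $G2^{-J}\le G/T$. The total regret is therefore at most $9\bar\rho T+2G$, and (5) completes the proof. ∎

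### A.4 Proof of Lemma 2

Draw $m+1$ actions independently from $p$. The draws that are not covered by the remaining draws are distinct, because a duplicate covers its twin. They form a $\kappa$-independent set, so there are at most $r(\kappa)$ of them.

By exchangeability, the last draw is uncovered with probability at most $r(\kappa)/(m+1)$. This probability is at least $\frac12p\{m_p>m\}$, which proves the first claim.

Now let $m=m_p(a)<\infty$. Draw $b_1,\dots,b_m$ from $p$ and let $\mathcal E$ be the event that they cover $a$. On $\mathcal E$, fix covering weights $w$ for each list. Define
$$
W_b^a=\mathbb E\Big[\sum_iw_i\mathbf 1\{b_i=b\}\ \Big|\ \mathcal E\Big].
$$
The first two properties follow by averaging. The third follows from $|w_i|\le1$ and $\Pr(\mathcal E)\ge1/2$.

For the fourth, put $g_b=W_b^a/p_b$ on the support of $p$, and let $v=\|W^a\|_{1/p}^2=\sum_bp_bg_b^2$. By the Cauchy–Schwarz and Jensen inequalities,
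$$
v=\mathbb E\Big[\sum_iw_ig_{b_i}\ \Big|\ \mathcal E\Big]\le\Big(\mathbb E\Big[\sum_ig_{b_i}^2\ \Big|\ \mathcal E\Big]\Big)^{1/2}\le\sqrt{2mv}.
$$
Hence $v\le2m$. ∎

### A.5 Proof of Theorem 3

Write $r=r(\kappa)$.

**Upper bound.** Let $\mathbb E_t$ condition on the past and on $(\mathcal A_t,\mu_t)$. Put $p=p_t$ and $z_t(a)=\mathbb E_tZ_t(a)$. If $m_p(a)\le N$, then $z_t(a)=\langle W^a,\mu_t\rangle$, which is within $\kappa\varepsilon$ of $\langle W^a,f\rangle=f_a$. Thus every $a\in\mathcal A_t$ satisfies
$$
f_a-\kappa\varepsilon\le z_t(a)\le f_a+\kappa\varepsilon+2\cdot\mathbf 1\{m_p(a)>N\}. \tag{7}
$$

If $m_p(a)\le N$, then $\eta Z_t(a)=\lambda Y_t$, where $\lambda=\eta W^a_{a_t}/p_{a_t}$ and $|\lambda|\le1/4$. A unit-variance Gaussian $Y$ with mean $y\in[-2,2]$ satisfies
$$
\mathbb Ee^{\lambda Y}=e^{\lambda y+\lambda^2/2}\le1+\lambda y+6\lambda^2 .
$$
Lemma 2 therefore gives
$$
\mathbb E_te^{\eta Z_t(a)}\le1+\eta z_t(a)+12\eta^2\min\{m_p(a),N\}.
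$$
This also holds when $m_p(a)>N$, since $e^\eta\le1+\eta+\eta^2$. Summing the tail bound in Lemma 2 yields
$$
\sum_ap_a\min\{m_p(a),N\}\le2r(1+\log N).
$$

Let $\pi^*\in\Pi$ be the rule of $f$. The exponential weights telescope to give
$$
\eta\sum_tZ_t(\pi^*(\mathcal A_t))-L\le\sum_t\log\sum_ap_{t,a}e^{\eta Z_t(a)} .
$$
Take expectations, and use Jensen's inequality and $\log(1+x)\le x$. We obtain
$$
\mathbb E\sum_t\Big(z_t(\pi^*(\mathcal A_t))-\sum_ap_{t,a}z_t(a)\Big)\le8NL+\frac{3rT(1+\log N)}N .
$$
Now apply (7) and $p\{m_p>N\}\le2r/N$. Passing from $f$ to $\mu_t$ adds at most $2\varepsilon T$. The regret is at most
$$
2(\kappa+1)\varepsilon T+8NL+\frac{7rT(1+\log N)}N .
$$

Let $x=\sqrt{rT\log(eT)/L}$, so that $N=\lceil x\rceil$. If $1\le x\le T$, then $N\le\min\{2x,T\}$ and (2) follows. Otherwise $\sqrt{rTL\log(eT)}\ge T$, and (2) follows from the trivial bound $4T$. For a fixed set, the same proof applies to the $k$ constant rules. Taking the infimum over $\kappa$ gives the upper bound in (3).

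**Lower bound.** We first show that, for every $\kappa\ge1$,
$$
R_T^{\rm chg}\ge\frac T{160}\min\Big\{1,\kappa\varepsilon,\sqrt{r/T}\Big\}. \tag{8}
$$
The adversary offers one fixed subset, and we apply Theorem 2 to the corresponding rows of $\Phi$. By (1) with $\mu=0$, an admissible $\delta$ has an allocation with $\sum_an_a\le T$ and all $\omega_{ab}(n)\le2\delta$.

If $r\le8$, offer two linearly independent actions. The vector $(T^{-1/2},0)$ shows that $\delta\ge1/(2\sqrt T)$. The regret is at least $\sqrt T/28$, which implies (8).

Suppose $r\ge9$, and let $A$ be $\kappa$-independent with $|A|=r$. By separation, each $a\in A$ has $f^a\in\mathcal F$ with $f^a_a=1$ and
$$
\sum_{b\in A\setminus\{a\}}w_bf_b^a<1\qquad\text{whenever }\|w\|_1\le\kappa,\ \|w\|_2\le1 .
$$
In particular, $|f^a|\le1$ on $A$. By (F1), $f^a$ is uniformly within $1/\kappa$ on $A$ of a vector $u^a$ with $u_a^a=1$ and $\sum_{b\ne a}(u_b^a)^2\le1$.

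Offer the set $A'=\{b\in A:\sum_{a\in A}(u_b^a)^2\le4\}$. The sum of all squared entries is at most $2r$, so $|A'|\ge r/2$ and hence $|A'|\ge5$. For any allocation on $A'$ with total at most $T$, averaging gives an $a\in A'$ with
$$
\sum_{b\in A'}n_b(u_b^a)^2\le8T/r .
$$
Some other $b\in A'$ has $u_b^a\le1/2$.

Let $t=\min\{1,\kappa\varepsilon,\sqrt{r/(8T)}\}$. The restriction of $tu^a$ to $A'$ is feasible in the definition of $\omega_{ab}(n)$, so every admissible $\delta$ is at least $t/4$. The regret is at least $Tt/56$, which proves (8).

If $\psi(T)>\varepsilon$, every $\kappa\ge1$ with $\kappa\varepsilon<\psi(T)$ has $\sqrt{r(\kappa)/T}\ge\psi(T)$. Letting $\kappa\varepsilon$ increase to $\psi(T)$ in (8) gives (3).

Otherwise $\psi(T)=\varepsilon$. Take $f=0$ and offer two actions with means $\pm(\varepsilon,-\varepsilon)$, using an independent uniform sign in each round. Every policy has regret $\varepsilon T$. ∎

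### A.6 Proof of Proposition 2

The construction has $m$ stages, each with a hidden best action. Later stages reveal the parameters of earlier stages, which keeps the robust rank small. The adversary offers the stages in order, so this information arrives too late to help.

**Construction.** Let $m$ be large, and put
$$
\beta=\lceil16K^2\log m\rceil,\qquad d=m\beta+1,\qquad D=m^2d\le m^4 .
$$
By (F3), choose unit vectors $v_1,\dots,v_D\in\mathbb R^\beta$ with inner products at most $1/K$ in absolute value. Split $[D]$ into $md$ classes of size $m$, and let $c(i)$ be the class of $i$.

Write $\mathbb R^d=\mathbb Re_0\oplus V_1\oplus\dots\oplus V_m$, where the blocks are orthogonal and $\dim V_j=\beta$. Let $v_i^j$ be the copy of $v_i$ in $V_j$. For each stage $j$ and class $c$, draw an independent standard Gaussian vector $g_{j,c}$ in $V_{<j}=V_1\oplus\dots\oplus V_{j-1}$. Put $\Lambda=15dD^3$.

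The actions are the triples $(j,i,h)$, where $j\in[m]$, $i\in[D]$, and $h$ is a multiple of $1/K$ with $|h|\le\Lambda D\sqrt m+1$. Their features are
$$
\phi_{j,i,h}=he_0+\Lambda g_{j,c(i)}+v_i^j .
$$
The number of actions is polynomial in $d$.

We claim that the Gaussian vectors can be fixed so that all $\|g_{j,c}\|_2\le D$ and the following property holds.

> **(P)** For every $j\ge2$ and every set $I$ of $2d$ indices from distinct classes, there is a linear map $w:V_{<j}\to\mathbb R^I$ such that $\sum_{i\in I}w_i(z)(\Lambda g_{j,c(i)}+v_i^j)=z$ and $\|w(z)\|_1\le\|z\|_2/10$.

The norm bound fails with probability at most $d/D<1/2$, by Markov's inequality for the sum of the squared norms.

For (P), form the matrix with rows $g_{j,c(i)}+v_i^j$, $i\in I$. Each Gaussian column is independent of the other columns, whose span has codimension at least $d$ in $\mathbb R^{2d}$. Its distance from that span is at most $D^{-3}$ with probability at most $D^{-3d}$. A union bound over at most $mdD^{2d}$ choices shows that all these distances exceed $D^{-3}$ with probability greater than $1/2$.

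On this event, take the component of a Gaussian column orthogonal to the other columns, and divide it by $\Lambda$ times its squared norm. The resulting weights represent the corresponding basis vector of $V_{<j}$ and have Euclidean norm at most $D^3/\Lambda$. Extending linearly gives $\|w(z)\|_1\le\sqrt2\,dD^3\|z\|_2/\Lambda\le\|z\|_2/10$.

**The robust rank satisfies $r(2)\le10D$.** Let $A$ be $2$-independent. It contains at most two actions for each pair $(j,i)$, because of any three the middle one is a convex combination of the others.

Let $j^*$ be the last stage in which $A$ meets at least $2d$ classes, with $j^*=0$ if there is none. Stage $j^*$ contributes at most $2D$ actions. The later stages contribute at most $m\cdot2d\cdot2m=4D$. It remains to show that each class of each earlier stage contributes at most four actions, for a total of at most $4D$.

Choose $2d$ actions of $A$ from distinct classes of stage $j^*$, with offsets $h_i$. Let $w$ be the map in (P), and define the linear functional $\chi(z)=\sum_iw_i(z)h_i$. These actions represent $z+\chi(z)e_0$ with weights $w(z)$.

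Suppose five actions of $A$ belong to one class of an earlier stage $j$. Denote their offsets by $h_x$ and their components in $V_j$ by $y_x$. Apply (F4) to the five vectors $(1,h_x-\chi(y_x))\in\mathbb R^2$. One of them, indexed by $x_0$, is a combination of the other four with weights $\alpha$ satisfying $\|\alpha\|_2^2\le2/3$ and $\|\alpha\|_1<1.64$.

Since $\sum_x\alpha_x=1$, the common Gaussian vector cancels, and
$$
\phi_{x_0}-\sum_x\alpha_x\phi_x=z+\chi(z)e_0,\qquad z=y_{x_0}-\sum_x\alpha_xy_x,\qquad\|z\|_2<2.64 .
$$
The weights $\alpha$ and $w(z)$ together have $\ell_1$ norm below $2$ and squared Euclidean norm below $2/3+0.07<1$. Thus $x_0$ is covered by the rest of $A$, a contradiction.

**The regret.** Put $\delta=K\varepsilon/2\le1/2$, $\tau=\lfloor D/\delta^2\rfloor$ and $T=m\tau$. Draw $i_1,\dots,i_m$ independently and uniformly from $[D]$. Set $\theta=e_0+\sum_jv_{i_j}^j$ and $f=\delta\Phi\theta$.

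During the $j$th block of $\tau$ rounds, offer one action $(j,i,h)$ for each $i\in[D]$, choosing $h$ so that
$$
|h+\Lambda\langle g_{j,c(i)},\theta\rangle|\le1/K .
$$
This set depends only on $i_1,\dots,i_{j-1}$. On it, $|f|\le1$, and $f$ is within $2\delta/K=\varepsilon$ of $\delta\mathbf 1\{i=i_j\}$. Use the latter values as the mean rewards.

Conditionally on the earlier blocks and on $i_1,\dots,i_{j-1}$, the index $i_j$ is uniform. Compare block $j$ with the block in which all means are zero. By (F5) and Jensen's inequality, the expected fraction of its rounds spent on $i_j$ is at most
$$
\frac1D+\frac\delta2\sqrt{\frac\tau D}\le\frac34 .
$$
The total regret is therefore at least $\delta T/4=K\varepsilon T/8$.

Finally, $\delta^2T\ge mD/2\ge m\,r(2)/20$, so $\delta T/4\ge\sqrt{m\,r(2)\,T}/18$. Since $m\ge c_Kd/\log d$, the proposition follows. ∎
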